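# A Separation Proof of Near-Minimaxity of Affine Confidence Intervals in Pointwise Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider confidence intervals for the value $f(x_0)$ of a regression function observed at $x_1,\dots,x_n$ in i.i.d. normal noise, when the admissible vectors $(f(x_0);\dots;f(x_n))$ form a convex compact set. Juditsky, Nazin, Ljung and Nemirovski showed that, at tolerance level $\epsilon\le 1/2$, an affine estimator is minimax within the ratio of the upper $\epsilon/2$- and $\epsilon$-quantiles of the normal law. We give a shorter proof, with the same assumptions and the same constant. A two-point test shows that two thickened copies of the admissible set are disjoint, and any hyperplane between them is the graph of the required estimator.

**Keywords:** non-parametric regression, affine estimation, confidence intervals, separation of convex sets

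## 1. INTRODUCTION

Let $x_0,\dots,x_n\in\mathbb R^k$ be fixed. The value $f(x_0)$ of an unknown function from a known class $\mathcal F$ is to be recovered from
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n,$$
where the $e_i$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$ is known.

For convex classes, little is lost by using estimators which are affine in $y=(y_1;\dots;y_n)$. Donoho [1994] established this for several criteria, including the length of confidence intervals, by reduction to a hardest one-dimensional subproblem. Juditsky, Nemirovski [2009] developed a saddle-point approach which also covers non-Gaussian models. The theorem we reprove is Theorem 1 of Juditsky et al. [2009], obtained there by a saddle-point argument. Short proofs of related results, for moment losses and up to constant factors, are given by Polyanskiy, Wu [2021, Appendix A.2], who use a minimax theorem, and by Foucart, Paouris [2023], who treat symmetric classes through Smolyak's theorem on optimal recovery.

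Both of our tools are classical. The first is Le Cam's two-point bound, in the Gaussian form also used by Juditsky et al. [2009]. The second is separation of convex sets. Reading a recovery rule off a hyperplane is an idea from deterministic optimal recovery. It goes back to Smolyak (see Bakhvalov [1971]), and was extended to inexact data and non-symmetric classes by Marchuk, Osipenko [1975], Sukharev [1986] and Magaril-Il'yaev, Osipenko [1991]. The link between that theory and Gaussian estimation is due to Donoho [1994]. Our separation step has the same form as the usual proof of Fenchel's duality theorem (Rockafellar [1970, §31]).

What we contribute is a shortcut. Instead of finding a good affine estimator and then bounding the minimax risk from below, we build the sets to be separated from *the minimax risk itself*. No optimization problem then has to be analyzed.

For $\epsilon\in(0,1)$, the $\epsilon$-risk of a measurable estimator $\hat f=\hat f(y)$ and the minimax $\epsilon$-risk are
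$$\mathcal R_\epsilon(\hat f;\mathcal F)=\inf\Big\{\delta:\ \sup_{f\in\mathcal F}P_f\{|\hat f-f(x_0)|>\delta\}<\epsilon\Big\},\qquad \mathcal R^*_\epsilon(\mathcal F)=\inf_{\hat f}\mathcal R_\epsilon(\hat f;\mathcal F).$$
Here $P_f$ is the law of $y$. An estimator is affine if it equals $\varphi^Ty+\varphi_0$ for some $\varphi\in\mathbb R^n$, $\varphi_0\in\mathbb R$. We write $|\cdot|$ for the Euclidean norm.

Section 2 fixes the setting and Section 3 states the theorem. Section 4 explains how to compute the estimator. The complete proof is in the appendix.

## 2. PROBLEM STATEMENT

A function $f$ enters the problem only through the vector $\bar u=(u_0;u)$, where
$$u_0=f(x_0),\qquad u=(f(x_1);\dots;f(x_n)).$$
Thus $u_0$ is to be estimated from $y\sim P_u=N(u,\sigma^2I_n)$. We denote the density of $P_u$ by $p_u$.

**Assumption 1.** The set $\mathcal F_n=\{\bar u: f\in\mathcal F\}\subset\mathbb R^{n+1}$ is nonempty, convex and compact.

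No symmetry is required, and the design is arbitrary. The assumption holds, for instance, for the nondecreasing functions on $\mathbb R$ with $|f|\le L$, and for the Lipschitz class given by
$$|f(x_0)|\le L,\qquad |f(x)-f(x_0)|\le L|x-x_0|\quad\text{for all }x.\tag{1}$$

We denote the upper normal tail by
$$\operatorname{erf}(s)=\frac1{\sqrt{2\pi}}\int_s^\infty e^{-t^2/2}\,dt$$
and its inverse by $\operatorname{erfinv}$. Throughout,
$$q=\operatorname{erfinv}(\epsilon),\qquad q'=\operatorname{erfinv}(\epsilon/2).$$
Using the normal distribution function in place of the tail would change the sign of both quantiles and leave their ratio unchanged.

## 3. MAIN RESULT

**Theorem 1** (Juditsky et al. [2009]). *Under Assumption 1, for every $\epsilon\in(0,1/2]$ there is an affine estimator $\hat f_\epsilon$ such that*
$$\mathcal R_\epsilon(\hat f_\epsilon;\mathcal F)\le\frac{\operatorname{erfinv}(\epsilon/2)}{\operatorname{erfinv}(\epsilon)}\,\mathcal R^*_\epsilon(\mathcal F).\tag{2}$$
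*The factor in (2), which is $+\infty$ at $\epsilon=1/2$, tends to $1$ as $\epsilon\to0$. Hence $\mathcal R_\epsilon(\hat f_\epsilon;\mathcal F)/\mathcal R^*_\epsilon(\mathcal F)\to1$, unless $f(x_0)$ is the same for all $f\in\mathcal F$, in which case both risks are zero.*

Here is the idea. Draw the $u_0$-axis vertically and thicken $\mathcal F_n$ horizontally by $\sigma q$. By the two-point bound, no vertical chord of the resulting convex set is longer than $2\mathcal R^*_\epsilon(\mathcal F)$. The set therefore lies within vertical distance $\mathcal R^*_\epsilon(\mathcal F)$ of a hyperplane, and this hyperplane is the estimator.

The original proof also uses the two-point bound and a normal tail estimate. In addition, it

1. chooses the intercept by centring the bias, which gives a risk bound involving pairs of signals;
2. exchanges minimum and maximum by a minimax theorem;
3. evaluates the inner infimum, obtaining a modulus of continuity;
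4. proves that this modulus is concave, in order to pass between two tolerance levels;
5. extracts an extremal pair of signals to be tested.

In the appendix these five steps are replaced by one application of the separation theorem in $\mathbb R^{n+1}$. It gives the weights and the intercept together, and no question of attainment arises. For $\epsilon<1/2$, compactness serves only to make $\mathcal R^*_\epsilon(\mathcal F)$ finite, so the same proof gives (2) for any nonempty convex $\mathcal F_n$ with finite minimax risk.

## 4. CONSTRUCTION OF THE AFFINE ESTIMATOR

This section is not needed for the proof. It shows that an estimator satisfying (2) can be found without knowing $\mathcal R^*_\epsilon(\mathcal F)$. Let Assumption 1 hold and let $\epsilon<1/2$. For $h(y)=\varphi^Ty+\varphi_0$ put
$$J(h)=\sup_{\bar u\in\mathcal F_n}|h(u)-u_0|+\sigma q'|\varphi|.\tag{3}$$
Step 3 of the appendix shows that $\mathcal R_\epsilon(h;\mathcal F)\le J(h)$ for every affine $h$, and that $J(h)\le(q'/q)\mathcal R^*_\epsilon(\mathcal F)$ for at least one. As a function of $(\varphi_0;\varphi)$, $J$ is finite, convex and tends to infinity at infinity. So it has a minimizer, and *every minimizer of $J$ satisfies (2)*.

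This includes the estimator of Juditsky et al. [2009, Section 4]. They take a pair $\bar u^*,\bar v^*\in\mathcal F_n$ maximizing $\frac12(v_0-u_0)$ subject to $|u-v|\le2\sigma q'$, with Lagrange multiplier $\nu\ge0$. Their estimator can be written as
$$h^*(y)=\frac{u_0^*+v_0^*}2+\varphi^T\Big(y-\frac{u^*+v^*}2\Big),\qquad \varphi=\frac{\nu\,(v^*-u^*)}{\sigma q'}.$$
For any affine $h$ with weight vector $\varphi$, the Cauchy–Schwarz inequality gives
$$2J(h)\ \ge\ [h(u^*)-u_0^*]-[h(v^*)-v_0^*]+2\sigma q'|\varphi|\ \ge\ v_0^*-u_0^*.$$
For $h=h^*$ the two brackets are opposite numbers, and the Lagrange conditions say that they are the largest and the smallest bias over $\mathcal F_n$. So the first inequality is an equality. The second is an equality by complementary slackness. Thus $h^*$ minimizes $J$.

**Example.** For the class (1) with distinct design points, $u_0$ and the differences $u_i-u_0$ range independently over symmetric intervals. Therefore
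$$J(h)=|\varphi_0|+L\Big|\sum_{i=1}^n\varphi_i-1\Big|+L\sum_{i=1}^n|\varphi_i|\,|x_i-x_0|+\sigma q'|\varphi|.$$
The optimal intercept is zero, and the weights solve a second-order cone program.

## APPENDIX: PROOF OF THEOREM 1

We quote only the separation theorem: *two disjoint nonempty open convex subsets of $\mathbb R^{n+1}$ lie strictly on opposite sides of some hyperplane* (Rockafellar [1970, Theorem 11.3]; strictness follows from openness).

Let $\epsilon<1/2$, so that $0<q<q'$. Put $R=\mathcal R_\epsilon^*(\mathcal F)$. It is finite because a constant estimator has finite risk.

**1) Two disjoint convex sets.** Let
$$A_\pm=\big\{(t;z)\in\mathbb R\times\mathbb R^n:\ |z-u|<\sigma q\ \text{ and }\ \pm(t-u_0)>R\ \text{ for some }\bar u\in\mathcal F_n\big\}.$$
Each set is the sum of $\mathcal F_n$ and an open half-cylinder, so it is nonempty, open and convex.

Suppose that $(t;z)$ belongs to both. Then there are $\bar u,\bar v\in\mathcal F_n$ with
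$$|u-v|<2\sigma q,\qquad u_0+R<t<v_0-R.$$
By the definition of $R$, some estimator $\hat f$ has $\epsilon$-risk smaller than both $t-u_0$ and $v_0-t$. Hence
$$2\epsilon>P_u\{\hat f>t\}+P_v\{\hat f\le t\}\ge\int\min(p_u,p_v)=2\operatorname{erf}\Big(\frac{|u-v|}{2\sigma}\Big)>2\epsilon,$$
which is impossible. The equality holds because each density is the smaller of the two on a half-space at distance $|u-v|/2$ from its mean; if $u=v$, both sides equal $1$.

**2) The hyperplane between them.** Separate $A_+$ from $A_-$ strictly. For $\bar u\in\mathcal F_n$, the point $(t;u)$ lies in $A_+$ for large $t$ and in $A_-$ for large $-t$. So the hyperplane is not parallel to the $t$-axis. It is the graph of an affine function $h(z)=\varphi^Tz+\varphi_0$, with $A_+$ above it and $A_-$ below. By the definition of $A_\pm$,
$$|h(z)-u_0|\le R\qquad\text{whenever }\bar u\in\mathcal F_n\text{ and }|z-u|<\sigma q.$$
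Taking the supremum over $z$ and $\bar u$, we get
$$B+\sigma q|\varphi|\le R,\qquad\text{where }B=\sup_{\bar u\in\mathcal F_n}|h(u)-u_0|.\tag{4}$$

**3) Its risk.** The error of $h(y)$ is at most $B+|\varphi^Te|$, and $\varphi^Te\sim N(0,\sigma^2|\varphi|^2)$. For any $\delta>B+\sigma q'|\varphi|$, the probability that this bound exceeds $\delta$ is less than $\epsilon$ and does not depend on $\bar u$. With (4), this gives
$$\mathcal R_\epsilon(h;\mathcal F)\le B+\sigma q'|\varphi|\le\frac{q'}q\big(B+\sigma q|\varphi|\big)\le\frac{q'}q\,R.$$
So (2) holds with $\hat f_\epsilon=h(y)$.

**The limit.** A shift of the integration variable gives $\operatorname{erf}(q+a)\le e^{-aq}\operatorname{erf}(q)$ for $a\ge0$. Taking $a=(\ln2)/q$ yields $1<q'/q\le1+(\ln2)/q^2$, and $q\to\infty$ as $\epsilon\to0$.

**Degenerate cases.** It remains to rule out $\infty\cdot0$ in (2) at $\epsilon=1/2$, and a zero denominator in the ratio of risks. If $u_0$ is constant on $\mathcal F_n$, that constant is an affine estimator with zero risk at every level. Otherwise $\mathcal R^*_\epsilon(\mathcal F)>0$ for all $\epsilon\le1/2$. To see this, take three points of a short segment in $\mathcal F_n$, with distinct values of $u_0$ and with laws within $1/6$ of each other in total variation. An estimator of sufficiently small risk would fall in each of three disjoint intervals with probability greater than $1/2$ under the respective law. Under the first law all three probabilities would then exceed $1/3$, which is impossible. So the ratio of risks is well defined, and at $\epsilon=1/2$ the right-hand side of (2) is $+\infty$. ∎
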